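# The Price of Breaking Even: A Tariff with Efficiency N/(N+1) for Non-Profit Utilities with Differentiable Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-profit utility must collect exactly its cost. If it charges the average cost, its $N$ customers may keep only an $O(1/N)$ fraction of the optimal surplus. Tariffs that always induce optimal demands are known to break even only for polynomial costs. We determine, asymptotically and in the worst case over differentiable convex costs, how much surplus has to be lost.

We consider one commodity and concave valuations. Tariffs depend only on metered demands, balance the budget at every demand profile, and are non-decreasing and convex in the customer's own demand. Negative bills (dividends) are allowed.

For every differentiable convex cost we give an explicit, anonymous and individually rational tariff under which every Nash equilibrium retains at least $N/(N+1)$ of the optimal surplus. Conversely, for each $N$ there is a smooth convex cost for which no tariff in this class guarantees $1-1/(N+3)$. Among the tariffs in the class that induce potential games, $N/(N+1)$ is exactly the best worst-case guarantee. For costs with kinks, a variant guarantees any prescribed fraction below $(N-1)/(N+1)$.

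Each bill is computed from the customer's own demand and two broadcast numbers. For a differentiable, strictly convex cost, no common billing formula with a single continuous broadcast number makes the loss vanish. The positive results extend to several periods and finitely many random scenarios when the cost is additive across them.

## 1. Introduction

An electric cooperative has no outside owner to absorb a deficit or collect a profit. Whatever its members consume, their bills must add up to the cost of serving them. This restricts the incentives that the cooperative can offer, because money collected to discourage one member's consumption has to be returned to members who can also influence the amount.

Barreto, Mojica-Nava and Quijano [1] studied this problem. They showed that, under average cost pricing, the fraction of the optimal surplus kept by strategic customers can tend to zero. They then designed incentives that restore the optimal demand using only meter readings and a broadcast of the total load. They also proved that none of their incentives balances the budget. So the remedy gives up the property that defines a non-profit utility.

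This leaves the central design question open: *how efficient can a utility be if it must break even exactly and observes only consumption?*

We show that, for any differentiable convex cost of a single commodity, the loss can be held to a $1/(N+1)$ share of the optimal surplus. No assumption is made on the curvature of the cost or on the relative sizes of the customers. We also show that bills that are increasing and convex in own demand, the kind assumed in [1], cannot do asymptotically better in the worst case.

### 1.1 Literature Review

The closest work is Moulin's analysis of demand games with convex costs. In [2] he computes the guarantees of three budget-balanced rules. With quadratic cost, the average and incremental rules guarantee $\Theta(1/N)$ of the optimal surplus, and the serial rule of [4] guarantees about $2/\ln N$. Egozcue [5] recently proved that the serial guarantee is at least its quadratic value when the marginal cost is concave, and at most that value when it is convex. Related bounds appear in [6, 7]. These three rules have non-negative bills, a restriction that we do not impose.

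In [3], Moulin allows negative bills, requires exact efficiency, and relaxes budget balance. He proves that exact balance is then possible if and only if the cost is a polynomial of degree at most $N-1$. The ratio of the imbalance of his residual method to the optimal surplus is at most $2/\log N$ for totally monotone costs, and of order $N^{1-p}$ for the cost $g^p$. These asymptotic properties are lost for non-smooth costs. Participation for power costs is proved in [5]. For special costs, such as low-degree polynomials, this method is preferable to ours. We know of no earlier exactly balanced tariff whose guarantee stays bounded away from zero over all differentiable convex costs and all $N$.

Market-clearing mechanisms achieve constant guarantees [8, 9], but those results count the operator's revenue as welfare and do not balance the budget.

In direct revelation settings, Faltings [10] balances the budget by excluding a random agent and making that agent the residual claimant. This idea yields expected welfare ratios of the form $1-O(1/N)$; see [11], and [12] for related bounds. Our marginal prices can be read as an average over such claimants. Our setting differs in that nobody reports a valuation, nobody is excluded, and the utility must serve whatever is demanded.

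Two standard tools enter our impossibility proofs: testing a rule on linear valuations [2, 8], and taking alternating sums over the vertices of a box [3, 13].

### 1.2 Contributions

Call a tariff *admissible* if it is exactly budget balanced and each bill is non-decreasing and convex in the customer's own demand. For one commodity and concave valuations, we prove the following.

- For every differentiable convex cost, an explicit admissible tariff guarantees $N/(N+1)$ of the optimal surplus (Theorem 1). It is anonymous and individually rational, and it induces a game with a concave potential.
- For every convex cost, including piecewise linear merit-order costs, a variant guarantees any prescribed fraction below $(N-1)/(N+1)$ (Theorem 2).
- In the worst case over differentiable convex costs, the least loss of an admissible tariff lies between $1/(N+3)$ and $1/(N+1)$. For admissible tariffs with a potential, it is exactly $1/(N+1)$ (Theorem 3 and Corollary 1).
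- Our bills use two broadcast numbers. If the cost is differentiable and strictly convex, an admissible common billing formula with one continuous broadcast number has a loss bounded away from zero as $N$ grows (Theorem 4).

The first two results also cover demands linked across time and random costs, when the cost is additive over periods and scenarios. Both features are listed as future directions in [1].

### 1.3 Organization of the Paper

Section 2 describes the model. Section 3 presents the tariff and its guarantees. Section 4 gives the impossibility results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Background

### 2.1 Notation

The set of customers is $\mathcal P=\{1,\dots,N\}$, with $N\ge2$. A demand profile is $\mathbf q=(q_1,\dots,q_N)$, and $(y,\mathbf q_{-i})$ is the profile with $q_i$ replaced by $y$. The total demand is $g=\sum_iq_i$. We write $\dot f$ for the derivative of a function of one variable, taken from the right at zero. For a function on a closed orthant, *differentiable* means continuously differentiable up to the boundary.

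### 2.2 Model of the Electricity System

The utility supplies $T\ge1$ commodities, such as energy in different periods. Customer $i$ chooses $q_i$ from a closed convex set $\Sigma_i\subseteq\mathbb R^T_{\ge0}$ that contains $0$. A profile is *feasible* if $q_i\in\Sigma_i$ for all $i$. The *basic model*, which is the setting of [1–3], has $T=1$ and $\Sigma_i=\mathbb R_{\ge0}$.

The following assumption is in force throughout.

**Assumption A.**

1. Each valuation $v_i:\Sigma_i\to\mathbb R$ is continuous and concave, with $v_i(0)=0$.
2. The cost $C:\mathbb R^T_{\ge0}\to\mathbb R$ is continuous, convex and non-decreasing, with $C(0)=0$.

The utility knows $C$ but not the valuations. The gross benefit and the customer surplus are

$$V(\mathbf q)=\sum_iv_i(q_i),\qquad S(\mathbf q)=V(\mathbf q)-C(g).$$

With several commodities we also use the condition that the customers' incremental costs $C(g)-C(g-q_j)$ add up to at least the total cost.

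**Assumption B.** Every non-negative profile satisfies $\sum_jC(g-q_j)\le(N-1)\,C(g)$.

**Lemma 1.** *Assumption B always holds when $T=1$. More generally, it holds for every finite sum*

$$C(g)=\sum_\ell C_\ell(a_\ell\cdot g),\qquad a_\ell\in\mathbb R^T_{\ge0},\tag{1}$$

*where each $C_\ell$ is a cost of one variable satisfying Assumption A.*

### 2.3 Tariffs and Strategic Customers

A tariff $t$ assigns a bill $t_i(\mathbf q)\in\mathbb R$ to each customer at each non-negative profile. A negative bill is a dividend. A feasible profile $\boldsymbol\xi$ is a *Nash equilibrium* if each $\xi_i$ maximizes $v_i(y)-t_i(y,\boldsymbol\xi_{-i})$ over $y\in\Sigma_i$.

**Definition 1.** A tariff is *admissible* if $\sum_it_i(\mathbf q)=C(g)$ at every profile and each $t_i$ is non-decreasing and convex in $q_i$.

Under an admissible tariff, the customers' payoffs add up to $S(\mathbf q)$.

**Definition 2.** A tariff is *anonymous* if permuting the demands permutes the bills. It is *individually rational* if $t_i(0,\mathbf q_{-i})\le0$ for all $i$ and $\mathbf q_{-i}$. It has a *potential* $P$ if $t_i(\mathbf q)-P(\mathbf q)$ does not depend on $q_i$, for each $i$.

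Individual rationality gives every customer a non-negative equilibrium payoff. If $P$ is a potential of the tariff, then $V-P$ is an exact potential of the game in the sense of [14].

**Definition 3.** Given $C$, a tariff *guarantees* $\rho\in(0,1]$ if

$$S(\boldsymbol\xi)\ge\rho\,S(\mathbf x)$$

for all valuations, every Nash equilibrium $\boldsymbol\xi$, and every feasible $\mathbf x$. Its *price of anarchy* $r(t,C)$ is the supremum of the values it guarantees, or $0$ if there are none.

Since $S(\mathbf 0)=0$, a tariff that guarantees $\rho$ also guarantees every smaller positive value.

## 3. A Budget-Balanced Incentive Mechanism

The incentives of [1] lead to net bills of the form $C(g)-\Phi(g-q_i)$. One of the two instances in that paper has $\Phi=C_\theta$ with $\theta=(N-1)/N$, where

$$C_\theta(z)=\theta\,C(z/\theta).$$

We make two changes. First, we divide the resulting imbalance equally among the customers. This gives the tariff

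$$t_i^\Phi(\mathbf q)=P(\mathbf q)-\Phi(g-q_i),\qquad P(\mathbf q)=\frac1N\Big[C(g)+\sum_j\Phi(g-q_j)\Big].\tag{2}$$

Second, we adjust the scale, and define

$$t^*=t^{\Phi}\quad\text{with}\quad\Phi=C_\theta,\quad\theta=\frac N{N+1}.\tag{3}$$

Sharing the imbalance distorts incentives. In the basic model with differentiable cost, the marginal price of customer $i$ under $t^*$ is

$$\frac1N\Big[\dot C(g)+\sum_{j\ne i}\dot C\Big(\frac{N+1}N(g-q_j)\Big)\Big].$$

When the cost is steep, this can be very far from the marginal cost $\dot C(g)$. We will see that the effect on the surplus is nevertheless uniformly small.

### 3.1 Properties of the Mechanism

**Proposition 1.** *Let Assumption B hold, and let $\Phi=\mathbb E\,C_\Theta$, where $\Theta$ is a constant or a random variable with values in a compact subset of $(0,1]$.*

1. *The tariff $t^\Phi$ is admissible, anonymous and individually rational, and it has the convex potential $P$.*
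2. *A Nash equilibrium exists if the sets $\Sigma_i$ are bounded, or if $C(g)/\|g\|\to\infty$ as $\|g\|\to\infty$.*
3. *If $C$ is differentiable, the Nash equilibria are exactly the feasible maximizers of the concave function $V-P$. If $C$ is also strictly convex, there is at most one.*

In the basic model, each customer can compute the bill from $q_i$ and the two numbers $g$ and $P(\mathbf q)$. The utility obtains these by collecting two sums: first $\sum_jq_j$, and then $\sum_j\Phi(g-q_j)$. As in [1], no valuation is reported. Customers who also want to evaluate their marginal price need one more sum, $\sum_j\dot\Phi(g-q_j)$.

### 3.2 Efficiency of the Mechanism

Our main result is the following.

**Theorem 1.** *Let $C$ be differentiable and satisfy Assumption B, which is automatic for one commodity. Then, under $t^*$, every Nash equilibrium $\boldsymbol\xi$ and every feasible $\mathbf x$ satisfy*

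$$S(\boldsymbol\xi)\ge\frac N{N+1}\,S(\mathbf x).$$

*For differentiable $C$ without Assumption B, we still have $S(\boldsymbol\xi)\ge S(\mathbf x)-V(\mathbf x)/(N+1)$.*

The theorem does not require customers to be small: one of them may account for almost all the demand. The cost may also rise arbitrarily steeply, as it does near a capacity limit, provided that it remains finite.

**Example 1.** The first example in [1] has $v_i(q_i)=10q_i$ and $C(g)=g^2+g$. The optimal total demand is $9/2$, and a total demand $g$ yields the fraction $1-(2g/9-1)^2$ of the optimal surplus.

Average cost pricing gives $g=9N/(N+1)$ and retains $4N/(N+1)^2$. Under $t^*$ the equilibrium is unique, hence symmetric, and its first-order condition is $2g(N^3-N+1)/N^3=9$. It therefore retains

$$1-\Big(\frac{N-1}{N^3-N+1}\Big)^2.$$

For ten customers, these fractions are about $0.33$ and $0.9999$.

### 3.3 Costs with Kinks

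Dispatching generators in merit order produces a piecewise linear cost. At a kink, customers with different marginal valuations may all be unwilling to move, so an equilibrium need not maximize $V-P$. We cannot smooth the term $C(g)$ in (2) without losing budget balance. It is enough to smooth $\Phi$.

**Theorem 2.** *Let $T=1$, or more generally let $C$ have the form (1). No differentiability is assumed. Fix $0<\rho<\frac{N-1}{N+1}$, let $\Theta$ be uniform on $\big[\rho,\frac{N-1}{N+1}\big]$, and put $\Phi=\mathbb E\,C_\Theta$. Then $t^\Phi$ guarantees $\rho$.*

This tariff is deterministic, since the expectation only defines the function $\Phi$. Proposition 1 applies to it.

### 3.4 Several Periods and Uncertainty

Suppose that there are finitely many periods $\tau$ and scenarios $\omega$, with probabilities $\pi_\omega$. Treat each pair $(\tau,\omega)$ as a commodity. The expected cost

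$$C(g)=\sum_{\tau,\omega}\pi_\omega\,C_{\tau\omega}(g_{\tau\omega})$$

has the form (1). The sets $\Sigma_i$ and the concave expected valuations may link the periods in any way allowed by Section 2.2. The set $\Sigma_i$ can also require the plan to depend only on customer $i$'s private exogenous signals, because this is a linear constraint.

Formula (2) is linear in $C$ and $\Phi$. Hence the tariff is implemented by applying the one-commodity formula to the realized cost function and demands in each period. The budget then balances in every period and scenario. Theorems 1 and 2 compare the expected surplus at any equilibrium in such plans with that of the best plans that use the same information.

## 4. Limits of Budget-Balanced Tariffs

This section concerns the basic model. Its proofs use only linear, non-decreasing valuations.

### 4.1 Unavoidable Efficiency Loss

The next result does not assume anonymity, individual rationality, or any regularity of a bill in the other customers' demands. The tariff may be designed specifically for the given cost.

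**Theorem 3.** *Consider the basic model with $N\ge2$ customers.*

1. *There is a smooth, strictly convex cost with unbounded marginal cost for which no admissible tariff guarantees $1-\frac1{N+3}$.*
2. *For every $\rho\in\big(\frac N{N+1},1\big]$, there is such a cost for which no admissible tariff with a potential guarantees $\rho$.*

The costs used in the proof describe a system with almost free supply up to a fixed quantity and expensive supply beyond it. Combining Theorems 1 and 3 gives the worst-case price of breaking even.

**Corollary 1.** *In the basic model, let $L_N=\sup_C\inf_t\big(1-r(t,C)\big)$, where $C$ ranges over differentiable costs satisfying Assumption A and $t$ over the admissible tariffs for $C$. Then*

$$\frac1{N+3}\le L_N\le\frac1{N+1}.$$

*If $t$ is also required to have a potential, the value is exactly $1/(N+1)$.*

### 4.2 Size of the Broadcast

The bills in [1] depend on the customer's own demand and one broadcast number, whereas ours use two. The second number is necessary, even if the total demand is replaced by any other continuous statistic.

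**Theorem 4.** *In the basic model, let $C$ be differentiable and strictly convex. There are $\delta>0$ and $N_0$, depending only on $C$, with the following property. For $N\ge N_0$, no admissible tariff of the form*

$$t_i(\mathbf q)=f\big(q_i,s(\mathbf q)\big),$$

*with $s:\mathbb R^N_{\ge0}\to\mathbb R$ continuous and $f$ arbitrary, guarantees $1-\delta$.*

## 5. Conclusions and Future Directions

A non-profit utility that supplies one commodity at a differentiable convex cost can break even at every demand profile and still leave its customers $N/(N+1)$ of the optimal surplus. In the worst case over such costs, this is asymptotically the best that admissible tariffs can do, and exactly the best among those with a potential.

Several questions remain. We have not found the exact value of $L_N$. For costs with kinks, our bound on the loss is about $2/N$, twice the lower bound. Our tariff may pay dividends to customers with little or no demand, so it presumes a fixed membership, and we have not analyzed false accounts or collusion. Finally, the impossibility results do not cover bills that are non-convex or decreasing in the customer's own demand.

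## 6. Appendix

### 6.1 Properties of the Mechanism

We repeatedly use the inequality $C(\alpha z)\le\alpha C(z)$ for $\alpha\in[0,1]$, which follows from convexity and $C(0)=0$.

**Proof of Lemma 1.** Let $T=1$. The case $g=0$ is trivial. Otherwise $C(g-q_j)\le(1-q_j/g)\,C(g)$, and summing over $j$ gives the claim. For (1), apply this to each $C_\ell$ with the demands $a_\ell\cdot q_j$, and add. ∎

For the function $P$ in (2), which is convex, define the one-sided directional derivative

$$D_i(\boldsymbol\xi;y)=\lim_{\varepsilon\downarrow0}\frac{P\big(\xi_i+\varepsilon(y-\xi_i),\boldsymbol\xi_{-i}\big)-P(\boldsymbol\xi)}{\varepsilon}.$$

The next lemma is the only consequence of equilibrium that the efficiency proofs need.

**Lemma 2.** *Let $\boldsymbol\xi$ be a Nash equilibrium under $t^\Phi$, let $\mathbf x$ be feasible, and let $\rho\in(0,1]$. Then*

$$V(\boldsymbol\xi)-\rho V(\mathbf x)\ge-\sum_iD_i(\boldsymbol\xi;\rho x_i).\tag{4}$$

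**Proof.** Put $y=\rho x_i$. Then $y\in\Sigma_i$ and $v_i(y)\ge\rho v_i(x_i)$. For $\varepsilon\in(0,1]$, let $y_\varepsilon=\xi_i+\varepsilon(y-\xi_i)$. The term $\Phi(g-q_i)$ in (2) does not depend on $q_i$. Hence concavity and the equilibrium condition give

$$\varepsilon\big(v_i(y)-v_i(\xi_i)\big)\le v_i(y_\varepsilon)-v_i(\xi_i)\le P(y_\varepsilon,\boldsymbol\xi_{-i})-P(\boldsymbol\xi).$$

Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and sum over $i$. ∎

**Proof of Proposition 1.** For $\theta\in(0,1]$, the function $C_\theta$ satisfies Assumptions A and B, and $C_\theta\ge C$. These properties pass to $\Phi$.

*Part 1.* Summing (2) over $i$ gives $C(g)$. The function $P$ is symmetric, convex and non-decreasing, and $t_i^\Phi-P$ does not depend on $q_i$. So the tariff is admissible and anonymous, with potential $P$. If $q_i=0$, Assumption B for $\Phi$ gives

$$t_i^\Phi(\mathbf q)\le\frac{C(g)+(N-1)\Phi(g)}N-\Phi(g)=\frac{C(g)-\Phi(g)}N\le0.$$

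*Part 2.* Each $v_i$ is bounded above by an affine function, and $P(\mathbf q)\ge C(g)/N$. Under either hypothesis, the continuous function $V-P$ therefore attains its maximum on the feasible set. Every maximizer is a Nash equilibrium.

*Part 3.* Here $P$ is differentiable. For an equilibrium $\boldsymbol\xi$ and a feasible $\mathbf x$, Lemma 2 with $\rho=1$ gives

$$V(\mathbf x)-V(\boldsymbol\xi)\le\nabla P(\boldsymbol\xi)\cdot(\mathbf x-\boldsymbol\xi)\le P(\mathbf x)-P(\boldsymbol\xi).$$

Thus $\boldsymbol\xi$ maximizes $V-P$. If $C$ is strictly convex, so is $\Phi$. The linear map $\mathbf q\mapsto(g,g-q_1,\dots,g-q_N)$ is injective, so $P$ is then strictly convex and there is at most one maximizer. ∎

### 6.2 Price of Anarchy of the Mechanism

In this subsection we write

$$g=\sum_i\xi_i,\qquad X=\sum_ix_i,\qquad u_j=g-\xi_j,\qquad w_j=X-x_j.$$

Note that $\sum_ju_j=(N-1)g$.

**Proof of Theorem 1.** Let $\theta=N/(N+1)$, $\Phi=C_\theta$ and $\lambda=\nabla C(g)$. The gradient of $NP$ with respect to $q_i$ at $\boldsymbol\xi$ is $\lambda+\sum_{j\ne i}\nabla\Phi(u_j)$. Exchanging the order of summation gives

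$$-N\sum_iD_i(\boldsymbol\xi;\theta x_i)=\lambda\cdot(g-\theta X)+\sum_j\nabla\Phi(u_j)\cdot(u_j-\theta w_j).\tag{5}$$

We apply convexity three times. First, $\lambda\cdot(g-X)\ge C(g)-C(X)$, so

$$\lambda\cdot(g-\theta X)\ge(1-\theta)\,\lambda\cdot g+\theta C(g)-\theta C(X).\tag{6}$$

Second, $\Phi(\theta w_j)=\theta C(w_j)$, so

$$\nabla\Phi(u_j)\cdot(u_j-\theta w_j)\ge\Phi(u_j)-\theta C(w_j).\tag{7}$$

Third, $\Phi(u_j)=\theta C(u_j/\theta)\ge\theta C(g)+\lambda\cdot(u_j-\theta g)$. Summing over $j$,

$$\sum_j\Phi(u_j)\ge N\theta\,C(g)+(N-1-N\theta)\,\lambda\cdot g.\tag{8}$$

By (6)–(8), the right side of (5) is at least

$$(N+1)\theta\,C(g)+\big(N-(N+1)\theta\big)\,\lambda\cdot g-\theta\Big[C(X)+\sum_jC(w_j)\Big].$$

Our choice of $\theta$ makes the first coefficient equal to $N$ and the second equal to zero. This cancellation is why the steepness of the cost plays no role. Lemma 2 now gives

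$$V(\boldsymbol\xi)-C(g)\ge\theta V(\mathbf x)-\frac\theta N\Big[C(X)+\sum_jC(w_j)\Big].$$

Under Assumption B, the bracket is at most $NC(X)$, and so $S(\boldsymbol\xi)\ge\theta S(\mathbf x)$. Without it, monotonicity bounds the bracket by $(N+1)C(X)$. Then $S(\boldsymbol\xi)\ge\theta V(\mathbf x)-C(X)$, which is the second claim. ∎

**Proof of Theorem 2.** By Lemma 2, it suffices to prove

$$-\sum_iD_i(\boldsymbol\xi;\rho x_i)\ge C(g)-\rho\,C(X)\tag{9}$$

for all non-negative profiles $\boldsymbol\xi$ and $\mathbf x$. For a cost of the form (1), each side of (9) is the sum over $\ell$ of the corresponding side for $C_\ell$, with profiles $(a_\ell\cdot\xi_i)_i$ and $(a_\ell\cdot x_i)_i$. We may therefore assume $T=1$.

**Step (i): directional derivatives.** Let $\dot C_-$ and $\dot C_+$ be the one-sided derivatives of $C$. For $z>0$, dominated convergence shows that the one-sided derivatives of $\Phi$ are $\mathbb E\,\dot C_\pm(z/\Theta)$. They coincide, because $C$ has at most countably many kinks and $\Theta$ has no atoms. If $u_j=0$, then $\xi_i=0$ for all $i\ne j$, so only the right derivative of $\Phi$ at zero arises below.

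Put $\lambda^\pm=\dot C_\pm(g)$, with $\lambda^-=\lambda^+$ if $g=0$. The derivative of $C$ at $g$ in the direction $\rho x_i-\xi_i$ is at most $\lambda^+\rho x_i-\lambda^-\xi_i$. Hence

$$-N\sum_iD_i(\boldsymbol\xi;\rho x_i)\ge\lambda^-g-\rho\lambda^+X+\sum_j\dot\Phi(u_j)(u_j-\rho w_j).\tag{10}$$

**Step (ii): convexity bounds.** We have

$$\lambda^+g\ge\lambda^-g\ge C(g),\qquad-\lambda^+X\ge C(g)-C(X)-\lambda^+g.$$

Since $\rho/\Theta\le1$, we have $\Phi(\rho w)=\mathbb E\big[\Theta\,C(\rho w/\Theta)\big]\le\rho\,C(w)$. Therefore

$$\dot\Phi(u_j)(u_j-\rho w_j)\ge\Phi(u_j)-\Phi(\rho w_j)\ge\Phi(u_j)-\rho\,C(w_j).$$

The derivation of (8) is valid for every $\theta>0$, with the subgradient $\lambda^+$ in place of $\lambda$. Averaging it, with $\bar\theta=\mathbb E\,\Theta$, gives

$$\sum_j\Phi(u_j)\ge N\bar\theta\,C(g)+(N-1-N\bar\theta)\,\lambda^+g.$$

**Step (iii): conclusion.** These bounds and Lemma 1 show that the right side of (10) is at least

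$$(1+\rho+N\bar\theta)\,C(g)+(N-1-\rho-N\bar\theta)\,\lambda^+g-\rho N\,C(X).$$

Both $\rho$ and $\bar\theta$ are at most $(N-1)/(N+1)$, so the coefficient of $\lambda^+g$ is non-negative. Replacing $\lambda^+g$ by its lower bound $C(g)$ leaves $NC(g)-\rho NC(X)$. This proves (9). ∎

### 6.3 Unavoidable Efficiency Loss

From now on we work in the basic model. For an admissible tariff, let $m_i(\mathbf q)$ be the right derivative of $t_i$ in $q_i$, and let $M(\mathbf q)=\max_im_i(\mathbf q)$. These numbers are finite and non-negative. A non-decreasing convex function on $\mathbb R_{\ge0}$ is continuous, including at zero. Thus the increments of $t_i$ in $q_i$ are integrals of $m_i$.

A guarantee restricts the marginal prices at every profile.

**Lemma 3.** *If an admissible tariff guarantees $\rho$, then for every profile $\mathbf q$ and every $z\ge0$,*

$$\sum_iq_i\,m_i(\mathbf q)-C(g)\ge\rho\,\big(M(\mathbf q)\,z-C(z)\big).\tag{11}$$

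**Proof.** Take $v_i(y)=m_i(\mathbf q)\,y$. Since each bill is convex in own demand, $\mathbf q$ is a Nash equilibrium. Compare it with the profile that gives $z$ to a customer with the largest $m_i(\mathbf q)$ and nothing to the others. ∎

**Proof of Theorem 3.** For $\varepsilon>0$, consider the cost

$$C(g)=\varepsilon\ln\frac{1+e^{(g-1)/\varepsilon}}{1+e^{-1/\varepsilon}}+\varepsilon g^2.$$

It is smooth, increasing and strictly convex, it vanishes at zero, and its marginal cost is unbounded. Writing $a_+=\max\{a,0\}$, we have

$$|C(g)-(g-1)_+|\le\varepsilon(1+g^2).$$

Suppose that an admissible tariff guarantees $\rho$ for this cost. Fix $\sigma$ with $(N-1)/N<\sigma<\rho$; we choose it below, independently of $\varepsilon$. Put

$$c=\frac\sigma{N-1},\qquad\kappa=\frac c{1-\sigma}>1.$$

We use only profiles in the cube $[0,c]^N$, where $g\le2$. The constants in $O(\varepsilon)$ depend on $N$, $\rho$ and $\sigma$, but not on the tariff. Lemma 3 with $z=1$ gives, throughout the cube,

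$$\sum_iq_im_i\ge(g-1)_++\rho M-O(\varepsilon).\tag{12}$$

**Step (i): prices are almost zero at low loads.** If $g\le\sigma$, the left side of (12) is at most $\sigma M$. Hence $(\rho-\sigma)M\le O(\varepsilon)$, that is,

$$0\le m_i(\mathbf q)\le O(\varepsilon)\qquad\text{whenever }g\le\sigma.\tag{13}$$

**Step (ii): prices on the top edges of the cube.** Let $q_i=y$ and $q_j=c$ for all $j\ne i$. The other customers demand $\sigma$ in total, so the left side of (12) is at most $y\,m_i+\sigma M$. Since $\sigma<\rho$, we obtain

$$m_i(\mathbf q)\ge1-\frac{1-\sigma}y-O(\varepsilon)\qquad\text{for }1-\sigma\le y\le c.\tag{14}$$

**Step (iii): budget balance on a box.** For $\mathbf q$ in the cube and $A\subseteq\mathcal P$, let $\mathbf q^A$ agree with $\mathbf q$ on $A$ and vanish elsewhere. Define

$$\Delta F(\mathbf q)=\sum_{A\subseteq\mathcal P}(-1)^{N-|A|}F(\mathbf q^A).$$

Pairing the terms that differ only in coordinate $i$ gives

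$$\Delta t_i(\mathbf q)=\sum_{A\ni i}(-1)^{N-|A|}\big[t_i(\mathbf q^A)-t_i(\mathbf q^{A\setminus\{i\}})\big].$$

If $A\ne\mathcal P$, the total demand of $\mathbf q^A$ is at most $(N-1)c=\sigma$. The corresponding bracket is then $O(\varepsilon)$ by (13), and the cost of $\mathbf q^A$ is also $O(\varepsilon)$. Applying $\Delta$ to the identity $\sum_it_i=C(g)$ therefore yields

$$\sum_i\big[t_i(\mathbf q)-t_i(0,\mathbf q_{-i})\big]=(g-1)_++O(\varepsilon).\tag{15}$$

**Step (iv): proof of part 1.** Take $\mathbf q=(c,\dots,c)$, so that $g-1=(1-\sigma)(\kappa-1)$. By (14) and $m_i\ge0$, each bracket in (15) is at least

$$\int_{1-\sigma}^c\Big(1-\frac{1-\sigma}y\Big)dy-O(\varepsilon)=(1-\sigma)(\kappa-1-\ln\kappa)-O(\varepsilon).$$

It follows that

$$N(\kappa-1-\ln\kappa)\le\kappa-1+O(\varepsilon).\tag{16}$$

Let $\rho=(N+2)/(N+3)$. As $\sigma\uparrow\rho$, the number $\kappa$ tends to

$$\kappa_0=\frac{N+2}{N-1}\ge\frac{N^2}{(N-1)^2}.$$

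The inequality $a<\sinh a$, with $a=\frac12\ln\kappa_0$, gives

$$\ln\kappa_0<\frac{\kappa_0-1}{\sqrt{\kappa_0}}\le\frac{N-1}N(\kappa_0-1).$$

Thus $N(\kappa_0-1-\ln\kappa_0)>\kappa_0-1$. Choose $\sigma<\rho$ so that this strict inequality also holds for $\kappa$. Then (16) fails for all sufficiently small $\varepsilon$, with a threshold that does not depend on the tariff. For such $\varepsilon$, no admissible tariff guarantees $\rho$.

**Step (v): proof of part 2.** Choose $\sigma$ with $N/(N+1)<\sigma<\rho$. Then $\kappa>N/(N-1)$, that is, $1-(1-\sigma)/c>1/N$. So there is a $y_0\in(1-\sigma,c)$, independent of $\varepsilon$, with

$$1-\frac{1-\sigma}{y_0}>\frac1N.\tag{17}$$

Suppose that the tariff has a potential $P$, normalized by $P(\mathbf 0)=0$. Raising one coordinate at a time and using (13) shows that $P=O(\varepsilon)$ at every profile of the cube with $g\le\sigma$. In particular, $P(0,\mathbf q_{-i})=O(\varepsilon)$ on the cube. Each bracket in (15) therefore equals $P(\mathbf q)+O(\varepsilon)$, and so

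$$P(\mathbf q)=\frac{(g-1)_+}N+O(\varepsilon).$$

Now raise $q_1$ from $y_0$ to $c$, keeping all other demands at $c$. By the last formula, the bill of customer 1 increases by $(c-y_0)/N+O(\varepsilon)$. By (14), it increases by at least

$$(c-y_0)\Big(1-\frac{1-\sigma}{y_0}\Big)-O(\varepsilon).$$

For sufficiently small $\varepsilon$, again independently of the tariff, this contradicts (17). ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 1, since $t^*$ is admissible and has a potential. The lower bounds follow from the two parts of Theorem 3, letting $\rho\downarrow N/(N+1)$ in the second. ∎

### 6.4 Size of the Broadcast

The idea is that a nearly efficient tariff must convey both the total load and the amount to be returned as dividends. These two quantities vary independently.

**Proof of Theorem 4.** Suppose that the statement is false. Then there is a sequence of admissible tariffs of the stated form that guarantee $1-\varepsilon$, with $N\to\infty$ and $\varepsilon\to0$. We may assume $N\ge7$ and $0<\varepsilon\le1/2$.

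Let $Q$ be the set of profiles with $q_1,q_2,q_3\in[0,1]$ and all other demands zero. Below, $o(1)$ tends to zero along the sequence, uniformly on $Q$.

**Step (i): bills increase almost like the cost.** On $Q$, Lemma 3 with $z=7$ gives $3M\ge(1-\varepsilon)(7M-C(7))$. Since $\varepsilon\le1/2$, this implies $M\le K$, where $K=C(7)$. For $z\in[0,7]$, inequality (11) then gives

$$\sum_iq_i(M-m_i)+M(z-g)\le C(z)-C(g)+7K\varepsilon.$$

Put $\eta=\sqrt\varepsilon$ and suppose that $q_i\ge\eta$. Taking $z=g$ gives $0\le M-m_i\le7K\eta$. Taking $z=g\pm\eta$ gives

$$\dot C(g-\eta)-7K\eta\le M\le\dot C(g+\eta)+7K\eta.$$

Since $\dot C$ is uniformly continuous on $[0,7]$, we obtain $m_i=\dot C(g)+o(1)$ whenever $q_i\ge\eta$. Also, $0\le m_i\le K$ everywhere on $Q$. Integrating in $q_i$, we get

$$t_i(\mathbf q)=t_i(0,\mathbf q_{-i})+C(g)-C(g-q_i)+o(1),\qquad i=1,2,3.\tag{18}$$

**Step (ii): the bill of an idle customer.** Let $\beta(\mathbf q)=f(0,s(\mathbf q))$. Every customer with zero demand at $\mathbf q$ pays this amount. In particular, $t_i(0,\mathbf q_{-i})=\beta(0,\mathbf q_{-i})$. Budget balance and (18) give

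$$(N-3)\,\beta(\mathbf q)+\sum_{i\le3}\beta(0,\mathbf q_{-i})=-R(\mathbf q)+o(1),\tag{19}$$

where $R(\mathbf q)=2C(g)-\sum_{i\le3}C(g-q_i)$.

Fix $\mathbf q\in Q$, and let $B$ be the maximum of $|\beta(\mathbf q^A)|$ over $A\subseteq\{1,2,3\}$. Applying (19) at a profile that attains this maximum gives $(N-6)B\le\sup_Q|R|+o(1)$. Hence $\beta=o(1)$ uniformly on $Q$.

Define $\Psi(\mathbf q)=\big(C(g)-C(g-q_1),\,R(\mathbf q)\big)$. Equations (18) and (19) now yield

$$\Psi(\mathbf q)=\Big(f\big(q_1,s(\mathbf q)\big),\;-(N-3)\,f\big(0,s(\mathbf q)\big)\Big)+o(1).\tag{20}$$

**Step (iii): one number cannot determine $\Psi$.** Set $q_1=1$, and regard $\Psi$ as a function on the triangle $0<q_2<q_3<1$. It is continuous and depends only on $C$.

It is also injective. By strict convexity, its first coordinate $C(g)-C(g-1)$ is strictly increasing in $g$. For fixed $g$, the sum $C(g-q_2)+C(g-q_3)$ is strictly increasing in $q_3-q_2$, so the second coordinate determines $q_3-q_2$.

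Fix a circle inside the triangle. By compactness, there is a $d>0$ such that the values of $\Psi$ at any two antipodal points of the circle are at distance at least $d$.

For each tariff in the sequence, $s$ is continuous and real-valued on the circle. By the intermediate value theorem, it takes the same value at some antipodal pair. By (20), the values of $\Psi$ at that pair differ by $o(1)$. This contradicts $d>0$. ∎

## References

[1] C. Barreto, E. Mojica-Nava, N. Quijano, Incentive mechanisms to prevent efficiency loss of non-profit utilities, *International Journal of Electrical Power and Energy Systems* (2019).

[2] H. Moulin, The price of anarchy of serial, average and incremental cost sharing, *Economic Theory* 36 (2008) 379–405.

[3] H. Moulin, An efficient and almost budget balanced cost sharing method, *Games and Economic Behavior* 70 (2010) 107–131.

[4] H. Moulin, S. Shenker, Serial cost sharing, *Econometrica* 60 (1992) 1009–1037.

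[5] M. Egozcue, Efficiency and fairness in cost sharing: Resolving Moulin's conjectures, arXiv:2612.26455 (2026).

[6] D. Mosk-Aoyama, T. Roughgarden, Worst-case efficiency analysis of queueing disciplines, in: *Proceedings of ICALP*, 2009.

[7] T. Harks, K. Miller, The worst-case efficiency of cost sharing methods in resource allocation games, *Operations Research* 59 (2011) 1491–1503.

[8] R. Johari, J. N. Tsitsiklis, Efficiency loss in a network resource allocation game, *Mathematics of Operations Research* 29 (2004) 407–435.

[9] R. Johari, S. Mannor, J. N. Tsitsiklis, Efficiency loss in a network resource allocation game: The case of elastic supply, *IEEE Transactions on Automatic Control* 50 (2005) 1712–1724.

[10] B. Faltings, A budget-balanced, incentive-compatible scheme for social choice, in: *Agent-Mediated Electronic Commerce VI*, 2004.

[11] M. Guo, V. Naroditskiy, V. Conitzer, A. Greenwald, N. R. Jennings, Budget-balanced and nearly efficient randomized mechanisms: Public goods and beyond, in: *Proceedings of WINE*, 2011.

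[12] S. Nath, T. Sandholm, Efficiency and budget balance in general quasi-linear domains, arXiv:1610.01443 (2016).

[13] M. Walker, On the nonexistence of a dominant strategy mechanism for making optimal public decisions, *Econometrica* 48 (1980) 1521–1540.

[14] D. Monderer, L. S. Shapley, Potential games, *Games and Economic Behavior* 14 (1996) 124–143.
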